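# Exact Error Thresholds for the Stable Sequential Kuhn-Tucker Theorem in Iterated Form

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sumin's stable sequential Kuhn-Tucker theorem in iterated form approximates the solution of a strongly convex program on a bounded set by minimizers of the regular Lagrangian. No Kuhn-Tucker vector is needed, but the data error $\delta_k$ and the regularization parameter $\alpha_k$ must satisfy $\delta_k=o(\alpha_k^6)$. We determine how far this requirement can be weakened. Suppose that the errors are nonincreasing, the other parameters obey Sumin's conditions, and the constraint operator $A$ has non-closed range. Then the minimizers converge for all problems with this operator if and only if $\delta_k=O(\sqrt{\alpha_k}/N(1/\alpha_k))$. Here $N$ is an explicit counting function of the singular numbers of $A$, which grows logarithmically when they decay at most exponentially. Without inequality constraints, the criterion is $\delta_k=O(\sqrt{\alpha_k/N(1/\alpha_k)})$. For the class of problems with finitely many constraints, it is $\delta_k=o(\sqrt{\alpha_k})$. The criteria are proved for a wider family of parameters, which includes Uzawa's method with a small constant step.

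**Keywords:** Sequential Optimization; Kuhn-Tucker Theorem; Iterative Dual Regularization; Consistency Conditions; Counterexample; Singular Numbers; Inverse Problems

## 1. Introduction

Let $Z$ and $H$ be real Hilbert spaces. Our subject is the problem

$$f(z)\to\min,\qquad Az=h,\qquad g(z)\le0,\qquad z\in D\subset Z. \tag{P}$$

The set $D$ is bounded, closed and convex, $f$ is strongly convex, $A:Z\to H$ is linear and bounded, and $g:D\to\mathbb R^m$ has convex components. Put $G(z)=(Az-h,g(z))$ and $K=H\times\mathbb R^m_+$.

Problem (P) may have no Kuhn-Tucker vector. Sumin [1, Theorems 3.2 and 4.2], [2] showed that its solution is nevertheless the limit of the points $z_k$ generated by

$$z_k=\operatorname*{argmin}_{z\in D}\{f_k(z)+\langle y_k,G_k(z)\rangle\},\qquad y_{k+1}=\Pr\nolimits_K\big(y_k+\beta_kG_k(z_k)-2\alpha_k\beta_ky_k\big). \tag{1}$$

Here $y_k=(\lambda_k,\mu_k)$, and $f_k,G_k$ are data known with error $\delta_k$. His conditions are that $\alpha_k,\beta_k>0$ tend to zero, that

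$$\sup_k\frac{\alpha_k}{\alpha_{k+1}}<\infty,\qquad \frac{|\alpha_{k+1}-\alpha_k|}{\alpha_k^3\beta_k}\to0,\qquad \frac{\beta_k}{\alpha_k^3}\to0,\qquad \sum_k\alpha_k\beta_k=\infty, \tag{2}$$

and that $\delta_k/\alpha_k^6\to0$. The last condition measures the stability of the theorem. We find its best possible replacement.

The answer involves two quantities. The first is the effective time of the process, defined by

$$\tau_0=0,\qquad \tau_{k+1}=q_k\tau_k+\beta_k,\qquad q_k=1-2\alpha_k\beta_k. \tag{3}$$

Under (2) one has $\tau_k\sim1/(2\alpha_k)$. A scalar example already restricts the errors.

**Example 1.1.** Take $D=[0,1/2]$, $f_k(z)=f(z)=z^2/2$, $A=0$, $h=0$, $m=0$, and the perturbed constraint $\delta_kz=\delta_k$. Let $q_k\ge0$, $\lambda_0=0$, and let $\delta_k$ be nonincreasing. Since $-\lambda_{k+1}=-q_k\lambda_k+\beta_k\delta_k(1-z_k)$, induction gives $-\lambda_k\ge\delta_k\tau_k/2$. Therefore $z_k\ge\frac12\min\{1,\delta_k^2\tau_k\}$, and convergence to the solution $0$ requires $\delta_k\sqrt{\tau_k}\to0$.

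The corresponding condition $\delta_k=o(\sqrt{\alpha_k})$ suffices for non-iterative dual regularization (Remark 3.1). For process (1) it does not, because errors that change from step to step can accumulate in orthogonal directions. The second quantity counts these directions:

$$N(\tau)=\#\{d\ge1:\ s_d\sqrt\tau\ge2^d\},\qquad s_d=\inf\{\|A-E\|:\operatorname{rank}E<d\}. \tag{4}$$

For compact $A$, the $s_d$ are its singular numbers. We prove the following necessary and sufficient conditions for convergence on a whole class of problems. They assume Lipschitz data, nonincreasing $\delta_k$, and conditions (7), (8) below, which are much weaker than (2).

| Class of problems | Criterion |
|---|---|
| $\dim H<\infty$ | $\delta_k\sqrt{\tau_k}\to0$ |
| a given $A$ with non-closed range, $m=0$ | $\delta_k\sqrt{\tau_kN(\tau_k)}=O(1)$ |
| a given $A$ with non-closed range, $m\ge1$ | $\delta_k\sqrt{\tau_k}\,N(\tau_k)=O(1)$ |

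For instance, with the parameters $\alpha_k=k^{-1/6}$, $\beta_k=k^{-3/5}$ suggested in [1], the requirement $\delta_k=o(1/k)$ becomes $\delta_k=O(k^{-1/12}/\ln k)$. Every nonincreasing sequence violating this bound admits a counterexample.

Process (1) follows the principle of iterative regularization [3]. It was later applied to the Lagrange principle and to distributed control systems [4,5]. The dual gradient method without multipliers has been studied for exact data in [6], and for a noisy right-hand side held fixed during the iteration in [7]. In [7], convergence holds when the number of steps tends to infinity and its product with the mean square error tends to zero. We know of no earlier necessary and sufficient condition for (1).

Several ideas used here come from elsewhere. Lemma 3.2 treats an approximate Lagrangian minimizer as an inexact oracle in the manner of Devolder, Glineur and Nesterov [8]. A logarithmic loss at the last iterate is known for subgradient methods [9,10]. Beretta, Cesari, Colomboni and Paudice [11] found the sharp dependence of that loss on the dimension, and Lemma 3.4 is a version of their obtuse-angle argument. Their lower bound also uses stages of geometrically decreasing length. The linear mechanism in our examples is related to the failure of maximal regularity in the supremum norm [12]. The subgradient results concern a finite horizon and an attained minimum. Here the dual problem may be unsolvable, the operator is prescribed, and a single problem must defeat the process infinitely often.

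Section 2 fixes the assumptions. Section 3 proves convergence. Section 4 states the exact criteria and constructs the counterexamples. Section 5 treats control and inverse problems.

## 2. Problem Statement

We assume that $f$ and $g$ are Lipschitz on $D$, that $f-\frac\kappa2\|\cdot\|^2$ is convex for some $\kappa>0$, and that (P) has a feasible point. Its unique solution is denoted by $z^*$, and $M$ is a Lipschitz constant of $G$ on $D$.

Perturbed data $f_k,A_k,h_k,g_k$ are called *admissible* if they have the same convexity and continuity properties and

$$\sup_D|f_k-f|\le\delta_k,\quad \sup_D|g_k-g|\le\delta_k,\quad \|A_k-A\|\le\delta_k,\quad \|h_k-h\|\le\delta_k. \tag{5}$$

Throughout, $\delta_k\to0$ and $G_k(z)=(A_kz-h_k,g_k(z))$. For bounded $D$, this is the error model of [1] up to a constant factor in $\delta_k$, which affects none of our criteria. As in [1], the perturbed problems need not be feasible.

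For $y\in K$ define the Lagrangian, the dual functional and the dual gap by

$$L(z,y)=f(z)+\langle y,G(z)\rangle,\qquad V(y)=\min_{z\in D}L(z,y),\qquad F(y)=f(z^*)-V(y).$$

The symbols $L_k,V_k$ refer to the perturbed data. The functional $F$ is convex and nonnegative. The duality relation $\sup_KV=f(z^*)$ [1, Theorem 3.1] says that

$$\inf_KF=0. \tag{6}$$

This infimum need not be attained. The letter $C$ denotes constants independent of the iteration indices.

## 3. Iterative Dual Regularization

### 3.1. The Parameters of the Process

Put $t_k=\sum_{i<k}\beta_i$. From now on we assume that, for some constants $\bar\beta$ and $B$,

$$\alpha_k\ge0,\quad 0<\beta_k\le\bar\beta,\quad q_k\ge\tfrac12,\quad \alpha_k\to0,\quad t_k\to\infty,\quad \alpha_k\tau_k\le B. \tag{7}$$

We consider problems for which

$$2M^2\beta_k\le\kappa\quad\text{for all large }k. \tag{8}$$

Condition (8) is automatic if $\beta_k\to0$. The inequality $q_k\ge1/2$ is a normalization, achieved by dropping finitely many terms.

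We repeatedly use the following elementary fact. If $\gamma_k\in[0,1]$ and $\sum\gamma_k=\infty$, then

$$X_{k+1}\le(1-\gamma_k)X_k+\gamma_ka_k\ \text{ for large }k\quad\Longrightarrow\quad\limsup X_k\le\limsup a_k. \tag{9}$$

To see what the last condition in (7) covers, let $\alpha_k>0$ and $u_k=2\alpha_k\tau_k$. Then $u_{k+1}=(\alpha_{k+1}/\alpha_k)(q_ku_k+1-q_k)$. If $\alpha_k$ is nonincreasing, this gives $u_k\le1$. Under (2) it gives
$$|u_{k+1}-1|\le(1-\alpha_k\beta_k)|u_k-1|+o(\alpha_k\beta_k),$$
so $u_k\to1$ by (9). Uzawa's method, with $\alpha_k\equiv0$ and $\tau_k=t_k$, is also covered.

The integers counted in (4) form an initial segment. Hence $N$ is nondecreasing, and

$$N(4\tau)\le N(\tau)+1,\qquad N(\tau)\le\log_2(1+\|A\|\sqrt\tau). \tag{10}$$

It is bounded if $A$ has finite rank, and tends to infinity otherwise.

**Lemma 3.1.** *We have $\tau_k\to\infty$. Put $b=e^{-4B}$ and $W_n=\{k\le n:t_n-t_k\le\tau_n/2\}$. Then $\min W_n\to\infty$, and for $k\in W_n$, $n\ge1$,*

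$$\prod_{i=k}^{n-1}q_i\ge b,\qquad \frac{\tau_n}2\le\tau_k\le\frac{\tau_n}b.$$

**Proof.** For each $T>\bar\beta$ we eventually have $\tau_{k+1}\ge(1-\beta_k/T)\tau_k+\beta_k$. Thus $\liminf\tau_k\ge T$ by (9).

On $W_n$ we have $t_k\ge\tau_k\ge\tau_n-(t_n-t_k)\ge\tau_n/2$. This gives $\min W_n\to\infty$ and $\alpha_k\le2B/\tau_n$, so $\sum_{i=k}^{n-1}\alpha_i\beta_i\le B$. It remains to use $q_i\ge e^{-4\alpha_i\beta_i}$ and $\tau_n\ge\tau_k\prod_{i=k}^{n-1}q_i$. ∎

### 3.2. Auxiliary Estimates

Set

$$\eta_k=L(z_k,y_k)-V(y_k),\qquad e_k=G_k(z_k)-G(z_k),\qquad w_k=e_k-2\alpha_ky_k.$$

Then $\eta_k\ge0$, $\|e_k\|\le C\delta_k$, and $y_{k+1}=\Pr_K(y_k+\beta_k(G(z_k)+w_k))$.

**Lemma 3.2.** *We have $\eta_k\le C\delta_k(1+\|y_k\|)$. If $m=0$, then also $\eta_k\le C(\delta_k+\delta_k^2\|y_k\|^2)$. Moreover,*

$$\|z_k-z^*\|^2\le\frac4\kappa\big(\eta_k+F(y_k)\big), \tag{11}$$

*and for all large $k$ and all $u\in K$,*

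$$\|y_{k+1}-u\|^2\le\|y_k-u\|^2-2\beta_k\big[F(y_{k+1})-F(u)-2\eta_k-\langle w_k,y_{k+1}-u\rangle\big]. \tag{12}$$

**Proof.** Let $\bar z$ minimize $L(\cdot,y_k)$ on $D$. By strong convexity,

$$L(z,y_k)\ge V(y_k)+\tfrac\kappa2\|z-\bar z\|^2,\qquad z\in D. \tag{13}$$

Taking $z=z_k$ and $z=z^*$ gives $\frac\kappa2\|z_k-\bar z\|^2\le\eta_k$ and $\frac\kappa2\|z^*-\bar z\|^2\le F(y_k)$. This proves (11).

Since $z_k$ minimizes $L_k(\cdot,y_k)$,

$$\eta_k\le(L-L_k)(z_k,y_k)-(L-L_k)(\bar z,y_k).$$

The first bound on $\eta_k$ follows from (5). If $m=0$, the right-hand side is at most

$$2\delta_k+\delta_k\|y_k\|\,\|z_k-\bar z\|\le2\delta_k+\eta_k/2+\delta_k^2\|y_k\|^2/\kappa,$$

which gives the second bound.

Next, (13) and $\frac\kappa4\|z-z_k\|^2\le\frac\kappa2\|z-\bar z\|^2+\eta_k$ imply

$$L(z,y_k)\ge L(z_k,y_k)-2\eta_k+\tfrac\kappa4\|z-z_k\|^2.$$

Put $\Delta=y_{k+1}-y_k$. Add the inequality $\langle\Delta,G(z)\rangle\ge\langle\Delta,G(z_k)\rangle-M\|\Delta\|\|z-z_k\|$ and minimize over $z$. We obtain

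$$V(y_{k+1})\ge L(z_k,y_{k+1})-2\eta_k-M^2\|\Delta\|^2/\kappa.$$

As $V(u)\le L(z_k,u)$, it follows that

$$F(y_{k+1})-F(u)\le\langle G(z_k),u-y_{k+1}\rangle+2\eta_k+M^2\|\Delta\|^2/\kappa.$$

The variational inequality for the projection gives

$$2\beta_k\langle G(z_k)+w_k,u-y_{k+1}\rangle\le\|y_k-u\|^2-\|y_{k+1}-u\|^2-\|\Delta\|^2.$$

The last two inequalities and (8) yield (12). ∎

**Lemma 3.3.** *If $\delta_k\sqrt{\tau_k}\to0$, then $\|y_k\|=o(\sqrt{\tau_k})$.*

**Proof.** The vectors $G_k(z_k)$ are bounded, so $\|y_k\|\le\|y_0\|+C\tau_k$. Hence $\alpha_k\|y_k\|$ and $\|y_{k+1}-y_k\|$ are bounded.

Fix $u\in K$ and put $Y_k=\|y_k-u\|^2$. With constants depending on $u$,

$$\langle y_k,y_{k+1}-u\rangle\ge Y_k/2-C,$$
$$2\eta_k+\langle e_k,y_{k+1}-u\rangle\le C\delta_k(1+\sqrt{Y_k})\le\frac{Y_k}{4\tau_k}+o(1).$$

Since $F\ge0$, inequality (12) gives

$$Y_{k+1}\le q_kY_k+\beta_k\Big(\frac{Y_k}{2\tau_k}+2F(u)+o(1)\Big).$$

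This is the hypothesis of (9) with $X_k=Y_k/\tau_k$, $\gamma_k=\beta_k/(2\tau_{k+1})$ and $a_k=4F(u)+o(1)$. Here $\sum\gamma_k\ge\frac12\sum\beta_k/t_{k+1}=\infty$. Thus $\limsup\|y_k\|^2/\tau_k\le4F(u)$, and (6) completes the proof. ∎

The next lemma adapts the argument of [11, Section 4.1].

**Lemma 3.4.** *Let $\Phi$ be convex on $U=\operatorname{conv}\{x_0,\dots,x_n\}\subset\mathbb R^d$, and let $\varepsilon>0$. Suppose that, for $k<n$ and $x\in U$, the inequality $\Phi(x)<\Phi(x_{k+1})-\varepsilon$ implies $\|x_{k+1}-x\|<\|x_k-x\|$. Then $\Phi(x_n)\le\Phi(x_0)+2(d+1)\varepsilon$.*

**Proof.** Suppose the conclusion fails. For $0\le i\le d+1$, let $k(i)<n$ be the last index with $\Phi(x_k)\le\Phi(x_0)+2i\varepsilon$. For $i<j$, the midpoint $x$ of $x_{k(i)}$ and $x_{k(j)}$ satisfies $\Phi(x)\le\Phi(x_0)+(2j-1)\varepsilon$. Hence the distance to $x$ strictly decreases from the index $k(j)$ onward.

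The resulting inequality $\|x_n-x\|<\|x_{k(j)}-x\|$ means that $\langle x_{k(i)}-x_n,\,x_{k(j)}-x_n\rangle<0$. But $\mathbb R^d$ does not contain $d+2$ vectors with pairwise negative inner products. ∎

### 3.3. Convergence of the Process

In this subsection we assume that $\delta_k\sqrt{\tau_k}\to0$ and

$$\sup_k\delta_k\sqrt{\tau_k}\,N(\tau_k)^\nu<\infty,\qquad\text{where }\ \nu=\tfrac12\ \text{ if }m=0,\quad \nu=1\ \text{ if }m\ge1. \tag{14}$$

We show that $F(y_n)\to0$. For large $n$ write

$$R=\sqrt{\tau_n},\qquad N=N(\tau_n),\qquad \eta=\max_{k\in W_n}\eta_k,\qquad w=\max_{k\in W_n}\|w_k\|.$$

Lemmas 3.2 and 3.3, with (10) and (14), give $(N(\tau_k)+2)\eta_k\to0$. Also $\|w_k\|\le C\delta_k+2B\|y_k\|/\tau_k=o(\tau_k^{-1/2})$. By Lemma 3.1 and (10), as $n\to\infty$,

$$\max_{k\in W_n}\|y_k\|=o(R),\qquad wR\to0,\qquad (N+1)\eta\to0. \tag{15}$$

*Step 1: a good iterate in $W_n$.* Let $l=\min W_n$, so that $t_n-t_l\ge R^2/2-\bar\beta$. Sum (12) over $l\le k<n$ with a fixed $u$, and use (15):

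$$\frac1{t_n-t_l}\sum_{k=l}^{n-1}\beta_kF(y_{k+1})\le F(u)+o(1). \tag{16}$$

By (6), we can choose $k_0=k_0(n)\in W_n$ with $F(y_{k_0})\to0$. For large $n$, the set $\{y_k:k_0\le k\le n\}$ has diameter at most $R$.

*Step 2: halving the diameter.* Suppose that $\{y_k:k_j\le k\le n\}$ has diameter at most $2^{-j}R$. Put $\varepsilon_j=2\eta+2^{-j}wR$. Let $k_{j+1}$ be the last index $k\in[k_j,n]$ with $F(y_k)\le F(y_{k_j})+4\varepsilon_j$.

The point $u=\frac14y_{k_j}+\frac34y_{k_{j+1}}$ satisfies $F(u)\le F(y_{k_j})+3\varepsilon_j$. For $k_{j+1}\le k<n$, the bracket in (12) is therefore nonnegative. Consequently all $y_k$ with $k_{j+1}\le k\le n$ lie within distance $\|y_{k_{j+1}}-u\|\le2^{-j}R/4$ of $u$. They form a set of diameter at most $2^{-j-1}R$. After $J$ repetitions we have

$$F(y_{k_J})\le F(y_{k_0})+8J\eta+8wR, \tag{17}$$

and the remaining iterates form a set of diameter at most $\rho=2^{-J}R$.

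*Step 3: reduction to finite dimension.* By (4), $s_{N+1}<s:=2^{N+1}/R$. Choose $E$ of rank at most $N$ with $\|A-E\|<s$. Let $P$ be the orthogonal projection onto $(\operatorname{ran}E)\times\mathbb R^m$, and let $Q=I-P$. Since $h=Az^*$, we have $\|QG(z)\|\le s\operatorname{diam}D$ on $D$. Therefore

$$|F(y)-F(y')|\le Cs\|y-y'\|\qquad\text{if }y,y'\in K,\ Py=Py'.$$

For $k_J\le k\le n$ put $x_k=Py_k$. On the convex hull of these points define $\Phi(x)=F(x+Qy_n)$. For such an $x$ and $k_J\le k<n$, apply (12) with $u=x+Qy_k\in K$. We have

$$\|y_k-u\|=\|x_k-x\|,\qquad \|x_{k+1}-x\|\le\|y_{k+1}-u\|\le2\rho.$$

Also, $F(u)$ and $F(y_{k+1})$ differ from $\Phi(x)$ and $\Phi(x_{k+1})$, respectively, by at most $Cs\rho$. Thus

$$\|x_{k+1}-x\|^2\le\|x_k-x\|^2-2\beta_k\big(\Phi(x_{k+1})-\Phi(x)-\varepsilon\big),\qquad \varepsilon=2\eta+2w\rho+2Cs\rho.$$

Lemma 3.4, in dimension at most $N+m$, now gives

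$$F(y_n)\le F(y_{k_J})+(2N+2m+3)\varepsilon. \tag{18}$$

Fix an integer $j\ge0$ and take $J=2N+j$. Then $s\rho=2^{1-N-j}$ and $w\rho\le2^{-N}wR$. By (17) and (18),

$$F(y_n)\le F(y_{k_0})+C\big((N+j+1)\eta+wR+2^{-j}\big),$$

with $C$ independent of $n$ and $j$. Let $n\to\infty$ and then $j\to\infty$. We conclude that $F(y_n)\to0$, and (11) gives $z_n\to z^*$. Finally,

$$\langle y_k,G_k(z_k)\rangle=f(z^*)-f(z_k)-F(y_k)+\eta_k+\langle y_k,e_k\rangle\to0.$$

We have proved the following theorem.

**Theorem 3.1.** *Assume (7), (8), (14) and $\delta_k\sqrt{\tau_k}\to0$. For all admissible data and all $y_0\in K$, process (1) satisfies*

$$\|z_k-z^*\|\to0,\qquad \langle y_k,G_k(z_k)\rangle\to0,\qquad V(y_k)\to\sup_KV. \tag{19}$$

*No Kuhn-Tucker vector is required.*

By continuity, $z_k$ is asymptotically feasible and $f(z_k)\to f(z^*)$. Thus (19) contains all the limit relations of [1, Theorem 4.2]. We do not assert that the multipliers themselves converge.

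**Remark 3.1.** The factor $N$ is needed only for the individual iterates of (1). Estimate (16) uses only $\delta_k\sqrt{\tau_k}\to0$. Under this condition alone, (11) shows that the averages $(t_n-t_l)^{-1}\sum_{k=l}^{n-1}\beta_kz_{k+1}$ converge to $z^*$.

The factor is also absent if $y_k$ is chosen as the maximizer of $V_k(y)-\alpha_k\|y\|^2$ on $K$, with $\alpha_k>0$. Comparison with a fixed $u\in K$ gives
$$F(y_k)+\alpha_k\|y_k\|^2\le F(u)+C\delta_k\|y_k\|+o(1).$$
If $\delta_k^2/\alpha_k\to0$, both terms on the left tend to zero by (6). The bounds on $\eta_k$ and (11) hold for any $y_k\in K$, so $z_k\to z^*$.

## 4. The Stable Sequential Kuhn-Tucker Theorem with Exact Consistency Conditions

### 4.1. The Criterion

Fix the sequences $\alpha_k,\beta_k,\delta_k$. We call process (1) *stable* on a class of problems if $z_k\to z^*$ for every problem of the class that satisfies the assumptions of Section 2 and (8), for all admissible data and all $y_0\in K$.

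**Theorem 4.1.** *Assume (7), and let $\delta_k$ be nonincreasing. Fix a bounded operator $A$ with non-closed range.*

*(a) Process (1) is stable on the problems with operator $A$ and $m=0$ if and only if*
$$\sup_k\delta_k\sqrt{\tau_kN(\tau_k)}<\infty.$$

*(b) For each $m\ge1$, it is stable on the problems with operator $A$ and $m$ inequality constraints if and only if*
$$\sup_k\delta_k\sqrt{\tau_k}\,N(\tau_k)<\infty.$$

*When the criterion holds, all relations (19) hold. When it fails, there is a counterexample with $y_0=0$, $f_k=f=\frac12\|\cdot-c\|^2$ for some $c\in Z$, and $D$ a ball in a closed subspace. In case (b), only one inequality functional is perturbed.*

Sufficiency follows from Theorem 3.1. Indeed, $A$ has infinite rank, so $N(\tau_k)\to\infty$, and either criterion implies $\delta_k\sqrt{\tau_k}\to0$.

The rest of this section proves necessity. Near a chosen time $n$, one coordinate makes a multiplier large. This multiplier amplifies the data errors, which displace about $N(\tau_n)/4$ other coordinates, one after another. Each displacement survives until time $n$, and together they have norm bounded away from zero.

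### 4.2. Construction of the Problem

**Lemma 4.1.** *Let $A$ have non-closed range, let $\varphi_1,\dots,\varphi_l\in Z$, and let $0<\sigma<s_{2l+1}$. There is a unit vector $\varphi$ with $\|A\varphi\|=\sigma$, $\varphi\perp\varphi_i$ and $A\varphi\perp A\varphi_i$ for all $i$.*

**Proof.** The orthogonal complement of the vectors $\varphi_i,A^*A\varphi_i$ has codimension at most $2l$. On its unit sphere, the supremum of $\|A\varphi\|$ is at least $s_{2l+1}$ by (4). The infimum is zero, since otherwise the range of $A$ would be closed. The sphere is connected, so the value $\sigma$ is attained. ∎

Let $\nu=1/2$ in case (a) and $\nu=1$ in case (b). Suppose that $\Gamma_n=\delta_n\sqrt{\tau_n}N(\tau_n)^\nu$ is unbounded. Call $n$ a *record* if $\tau_k\le\tau_n$ for all $k\le n$. If $n'$ maximizes $\tau_k$ over $k\le n$, then $n'$ is a record and $\Gamma_{n'}\ge\Gamma_n$. Hence $\Gamma$ is unbounded on the records.

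*One block.* For a large record $n$ put

$$T=\tau_n,\quad d=\lfloor N(T)/4\rfloor,\quad \theta=d^{-1/2},\quad \sigma_0=\frac1{2\sqrt T},\quad \sigma_i=\frac{2^i}{\sqrt T}\quad(1\le i\le d).$$

By (4), for $0\le i\le d$,

$$\sigma_i\le2^{-3N(T)/4}s_{N(T)}. \tag{20}$$

We take $n$ so large that $d\ge1$ and $\bar\beta\sigma_i^2\le1/4$ for all $i$. The sets

$$I_i=\{k\le n:\ 1/4<\sigma_i^2(t_n-t_k)\le1\},\qquad 1\le i\le d,$$

are disjoint intervals of integers in $W_n$. Since $t_n\ge T$ and $\bar\beta\sigma_i^2\le1/4$,

$$\tfrac12\le\sigma_i^2\sum_{k\in I_i}\beta_k\le1.$$

Define scalar sequences by

$$p_0^i=0,\qquad p_{k+1}^i=q_kp_k^i-\beta_k\sigma_i^2\zeta_k^i,\qquad \zeta_k^i=\begin{cases}-\theta,&k\in I_i,\\ p_k^i,&k\notin I_i.\end{cases} \tag{21}$$

Before $I_i$, the sequence $p_k^i$ vanishes. On $I_i$ it receives positive contributions whose sum lies between $\theta/2$ and $\theta$. At each later step it is multiplied by
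$$q_k-\beta_k\sigma_i^2\ge q_k(1-2\beta_k\sigma_i^2)>0.$$
Thus $0\le p_k^i\le\theta$, and $p_k^i\to0$ because $t_k\to\infty$. The sum of $\beta_k\sigma_i^2$ over $\max I_i<k<n$ is at most $1/4$. Lemma 3.1 therefore gives $\zeta_n^i=p_n^i\ge b\theta/4$.

Consequently $S_k=\sum_{i=1}^d(\zeta_k^i)^2$ satisfies

$$S_k\le1,\qquad S_k=0\ \ (k<\min W_n),\qquad S_n\ge b^2/16,\qquad \lim_{k\to\infty}S_k=0. \tag{22}$$

*The sequence of blocks.* Put $c_r=2^{-r}$ for $r\ge1$. We choose records $n_1<n_2<\cdots$ as above, and mark the objects belonging to $n_r$ with the index $r$. Choosing them successively, we can ensure that

$$\delta_{n_r}\sqrt{T_r}\,d_r^{\,\nu}\ge\frac{64}{c_r},\qquad T_r\ge\frac{4100\,\bar\beta}{c_r^4},\qquad N(T_r)\ge2+4\sum_{j<r}(d_j+1). \tag{23}$$

We can also ensure that $\min W_{n_{r+1}}>n_r$ and that $S_k^r\le c_r$ for all $k\ge\min W_{n_{r+1}}$. Then all the intervals $I_{r,i}$ are disjoint, and

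$$\sum_rS_k^r\le2\qquad\text{for every }k. \tag{24}$$

By (20) and the last inequality in (23), Lemma 4.1 can be applied successively to all the numbers $\sigma_{r,i}$. It produces orthonormal systems $\varphi_{r,i}\in Z$ and $\psi_{r,i}\in H$ such that

$$A\varphi_{r,i}=\sigma_{r,i}\psi_{r,i},\qquad r\ge1,\quad 0\le i\le d_r.$$

Let $X$ be the closed span of the $\varphi_{r,i}$. Write $z^{r,i}=\langle z,\varphi_{r,i}\rangle$ and $\lambda^{r,i}=\langle\lambda,\psi_{r,i}\rangle$. Set

$$D=\{z\in X:\|z\|\le2\},\qquad h=0,\qquad c=\sum_rc_r\varphi_{r,0},\qquad f_k(z)=f(z)=\tfrac12\|z-c\|^2.$$

Then $\kappa=1$ and $\|A|_X\|^2\le1/(4\bar\beta)$. The only point of $D$ with $Az=0$ is $z^*=0$.

*The induction.* Start from $y_0=0$ and put $v_k^r=\sigma_{r,0}\lambda_k^{r,0}$. In both cases we shall prove that

$$\sigma_{r,i}\lambda_k^{r,i}=-p_k^{r,i}\quad(i\ge1),\qquad 0\le v_k^r\le c_r\min\Big\{1,\frac{\tau_k}{4T_r}\Big\}, \tag{25}$$

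$$z_k^{r,i}=\zeta_k^{r,i}\quad(i\ge1),\qquad 0\le z_k^{r,0}\le c_r-v_k^r,\qquad A_kz_k-h_k=Az_k. \tag{26}$$

This suffices, since (22) and (26) give $\|z_{n_r}-z^*\|\ge b/4$ for all $r$.

Relations (25) hold for $k=0$. If (25) and (26) hold at step $k$, then (25) holds at step $k+1$, by (21) and

$$v_{k+1}^r=q_kv_k^r+\frac{\beta_k}{4T_r}z_k^{r,0}. \tag{27}$$

It therefore remains to verify (26), given (25) and the preceding steps.

Under (25), a point with the coordinates in (26) has squared norm at most $2+1/3$ by (24), so it lies in $D$. It is thus enough to minimize the perturbed Lagrangian over $X$. There, $f(z)+\langle\lambda_k,Az\rangle$ is the sum of the scalar functions

$$\tfrac12(z^{r,0}-c_r)^2+v_k^rz^{r,0},\qquad \tfrac12(z^{r,i})^2-p_k^{r,i}z^{r,i}\quad(i\ge1). \tag{28}$$

Since $n_r$ is a record, (25) also gives $v_k^r\le c_r/4$ for $k\le n_r$.

### 4.3. Necessity in the Case of an Equality Constraint

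We add to the induction the statements

$$z_k^{r,0}=c_r-v_k^r\quad\text{for all }k,r,\qquad v_k^r\ge\frac{3c_r\tau_k}{16T_r}\quad\text{for }k\le n_r.$$

The second follows from the first at the preceding steps, by (27) and $c_r-v_k^r\ge3c_r/4$. It implies that

$$\lambda_k^{r,0}\ge\tfrac3{16}c_r\sqrt{T_r},\qquad k\in W_{n_r}.$$

If $k$ lies in none of the intervals $I_{r,i}$, use exact data. Minimizing (28) gives (26) and the required value of $z_k^{r,0}$.

If $k\in I_{r,i}$, put

$$\epsilon_k=\frac{p_k^{r,i}+\theta_r}{\lambda_k^{r,0}},\qquad A_kz=Az+\epsilon_kz^{r,i}\psi_{r,0},\qquad h_k=-\epsilon_k\theta_r\psi_{r,0}.$$

These data are admissible, since $\theta_r\le1$ and, by (23) with $\nu=1/2$,

$$0<\epsilon_k\le\frac{32}{3c_r\sqrt{T_rd_r}}\le\delta_{n_r}\le\delta_k.$$

The perturbation adds $(p_k^{r,i}+\theta_r)(z^{r,i}+\theta_r)$ to the Lagrangian. It moves the minimizing coordinate $z^{r,i}$ to $-\theta_r$ and leaves the others unchanged. At this minimizer $A_kz_k-h_k=Az_k$. The induction is complete.

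Condition (8) holds because $\|A|_X\|^2\le1/(4\bar\beta)$. This proves necessity in (a).

### 4.4. Necessity in the Case of an Inequality Constraint

It suffices to take $m=1$, since further constraint functionals may be identically zero. Keep $A_k=A$ and $h_k=0$. Define

$$g(z)=\sum_r\Big[\frac{|z^{r,0}|}{\sqrt{T_r}}+\omega_r\sum_{i=1}^{d_r}\big(|z^{r,i}|-\theta_r\big)_+\Big],\qquad \omega_r=\frac{32\,\theta_r}{c_r\sqrt{T_r}}.$$

This functional is convex and $g(0)=0$. By (23), its squared Lipschitz constant is at most

$$\sum_r\frac{1+1024c_r^{-2}}{T_r}\le\frac1{4\bar\beta}.$$

Hence $z^*=0$ remains feasible, and (8) holds with $M^2=1/(2\bar\beta)$.

For $k\in I_{r,i}$, obtain $g_k$ by replacing the single expression $(|z^{r,i}|-\theta_r)_+$ with $|z^{r,i}+\theta_r|$. For all other $k$, let $g_k=g$. Every $g_k$ is convex, Lipschitz and nonnegative. For $k\in I_{r,i}$, (23) with $\nu=1$ gives, on all of $Z$,

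$$0\le g_k-g\le2\theta_r\omega_r=\frac{64}{c_rd_r\sqrt{T_r}}\le\delta_k.$$

This time we add to the induction the inequalities

$$\mu_k\ge\frac{c_r\tau_k}{8\sqrt{T_r}}\qquad\text{whenever }k\le n_r. \tag{29}$$

They hold for $k=0$. Assume (25) and (29) at step $k$, and minimize the Lagrangian coordinate by coordinate.

- For $i=0$, the minimizer is $z_k^{r,0}=(c_r-v_k^r-\mu_k/\sqrt{T_r})_+$.
- For $i\ge1$ and $k\notin I_{r,i}$, it is $p_k^{r,i}$, because $0\le p_k^{r,i}\le\theta_r$.
- For $k\in I_{r,i}$, Lemma 3.1 and (29) give $\mu_k\omega_r\ge2\theta_r\ge p_k^{r,i}+\theta_r$. Hence the minimizer of $\frac12x^2-p_k^{r,i}x+\mu_k\omega_r|x+\theta_r|$ is $x=-\theta_r$.

This proves (26). It remains to prove (29) at step $k+1\le n_r$. Since $g_k\ge0$, we have $\mu_{k+1}=q_k\mu_k+\beta_kg_k(z_k)$.

If $\mu_k\le c_r\sqrt{T_r}/4$, then $z_k^{r,0}\ge c_r/2$. Thus $g_k(z_k)\ge c_r/(2\sqrt{T_r})$, and (29) follows from (3). Otherwise,

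$$\mu_{k+1}\ge\frac{\mu_k}2\ge\frac{c_r\sqrt{T_r}}8\ge\frac{c_r\tau_{k+1}}{8\sqrt{T_r}},$$

because $n_r$ is a record. This completes the induction and the proof of Theorem 4.1. ∎

## 5. Applications

### 5.1. Optimal Control with Finitely Many Constraints

In the control problem of [1, Section 5.1], the controls form a bounded subset of $L_2$, and there are finitely many functional constraints. The operator $A$ then has finite rank, so $N$ is bounded. When the exact and perturbed costs are strongly convex, such problems are covered by the following consequence of Theorem 3.1 and Example 1.1.

**Theorem 5.1.** *Assume (7), and let $\delta_k$ be nonincreasing. Process (1) is stable on the class of all problems with $\dim H<\infty$ if and only if $\delta_k\sqrt{\tau_k}\to0$. Under (2), this means $\delta_k=o(\sqrt{\alpha_k})$.*

### 5.2. Ill-Posed Inverse Problems

If $s_d\ge a^d$ for some $a>0$ and all $d$, then (4) and (10) give $N(\tau)\asymp\ln\tau$. This includes operators whose singular numbers decay like a power of $d$.

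Faster decay occurs in the problem of final observation. Let $A$ map an initial state in $L_2(\Omega)$ to the state at time $1$ of the Dirichlet heat equation, where $\Omega$ is a bounded smooth domain. Then $s_d=e^{-\Lambda_d}$, and Weyl's law gives $\Lambda_d\asymp d^{2/\dim\Omega}$. The number $N(\tau)$ counts the $d$ with
$$\Lambda_d+d\ln2\le\tfrac12\ln\tau.$$
Hence $N(\tau)\asymp\sqrt{\ln\tau}$ for an interval, and $N(\tau)\asymp\ln\tau$ in higher dimensions. Theorem 4.1 and $2\alpha_k\tau_k\to1$ give the following result.

**Theorem 5.2.** *Assume (2) and (7), and let $\delta_k$ be nonincreasing. For each operator below, process (1) is stable on the problems with that operator and $m$ inequality constraints if and only if*

$$\delta_k=O\!\left(\frac{\sqrt{\alpha_k}}{\ln^\gamma(1/\alpha_k)}\right),$$

*where $\gamma$ is given by the table.*

| Operator | $m=0$ | $m\ge1$ |
|---|---|---|
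| non-closed range, $s_d\ge a^d$ for some $a>0$ | $1/2$ | $1$ |
| heat equation, $\dim\Omega\ge2$ | $1/2$ | $1$ |
| heat equation, $\dim\Omega=1$ | $1/4$ | $1/2$ |

Necessity here refers to the whole class of problems and to all perturbations allowed by (5). An individual problem, or a more restricted kind of perturbation, may tolerate larger errors.

## REFERENCES

[1] M. I. Sumin, "On the Stable Sequential Kuhn-Tucker Theorem and Its Applications," *Applied Mathematics*, Vol. 3, 2012, pp. 1334-1350.

[2] M. I. Sumin, "Duality-Based Regularization in a Linear Convex Mathematical Programming Problem," *Computational Mathematics and Mathematical Physics*, Vol. 47, No. 4, 2007, pp. 579-600.

[3] A. Bakushinsky and A. Goncharsky, "Ill-Posed Problems: Theory and Applications," Kluwer, Dordrecht, 1994.

[4] F. A. Kuterin and M. I. Sumin, "On the Regularized Lagrange Principle in the Iterative Form and Its Application for Solving Unstable Problems," *Matematicheskoe Modelirovanie*, Vol. 28, No. 11, 2016, pp. 3-18.

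[5] V. I. Sumin and M. I. Sumin, "On the Iterative Regularization of the Lagrange Principle in Convex Optimal Control Problems for Distributed Systems of the Volterra Type with Operator Constraints," *Differentsial'nye Uravneniya*, Vol. 58, No. 6, 2022, pp. 795-812.

[6] "Essential Multiplier Methods for Degenerate Convex Constraint Representations," preprint, arXiv:2612.42148.

[7] Q. Jin and W. Wang, "Dual Gradient Method for Ill-Posed Problems Using Multiple Repeated Measurement Data," 2022, arXiv:2211.14454.

[8] O. Devolder, F. Glineur and Yu. Nesterov, "First-Order Methods of Smooth Convex Optimization with Inexact Oracle," *Mathematical Programming*, Vol. 146, 2014, pp. 37-75.

[9] O. Shamir and T. Zhang, "Stochastic Gradient Descent for Non-Smooth Optimization: Convergence Results and Optimal Averaging Schemes," *Proceedings of the International Conference on Machine Learning*, 2013.

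[10] N. J. A. Harvey, C. Liaw, Y. Plan and S. Randhawa, "Tight Analyses for Non-Smooth Stochastic Gradient Descent," *Proceedings of the Conference on Learning Theory*, 2019.

[11] G. Beretta, T. Cesari, R. Colomboni and A. Paudice, "A Minimax Analysis of the Last Iterate of the SubGradient Method in Finite Dimension," 2026, arXiv:2607.15980.

[12] J.-B. Baillon, "Caractère Borné de Certains Générateurs de Semi-Groupes Linéaires dans les Espaces de Banach," *Comptes Rendus de l'Académie des Sciences de Paris*, Vol. 290, 1980, pp. 757-760.
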